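# A Short Analysis of Multipass Streaming for Regularized Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gong, Gao, Wang, and Yang stated a multipass streaming guarantee for maximizing $f-c$ over sets of at most $k$ elements, where $f$ is non-negative, monotone, and submodular, and $c$ is non-negative and modular. We derive it from one short lemma by subtracting the final cost of the output from the target value. Their algorithm takes an estimate of the optimum, and we show that their printed assumption on this estimate is too weak. We prove the guarantee for their algorithm when the estimate is a multiplicative approximation. We also prove it with no estimate at all for a variant that uses $O(k)$ memory and only $O(1/\varepsilon)$ passes. For nonmonotone $f$, a variant of their second algorithm attains their second guarantee under their original assumption.

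**Key words:** submodular maximization; modular cost; multipass streaming; threshold greedy

## 1 Introduction

Many selection tasks weigh a revenue with diminishing returns against an additive cost. The $k$-Cardinality Constrained Regularized Submodular Maximization ($k$-CCRSM) problem models this trade-off. Given a non-negative submodular function $f$ and a non-negative modular function $c$ on $n$ elements, it asks for a set of at most $k$ elements maximizing $g=f-c$. Let $O$ be an optimal set, and let $\mathrm{OPT}=g(O)$. Since $g$ can be negative, guarantees usually treat revenue and cost differently.

**Definition 1** Let $\rho\in(0,1)$. A number $\Gamma$ is a *weak $\rho$-estimate* if $\rho f(O)-c(O)\le\Gamma\le\mathrm{OPT}$. It is a *multiplicative $\rho$-estimate* if $0<\rho\,\mathrm{OPT}\le\Gamma\le\mathrm{OPT}$.

The main theorem of Gong et al. [1, Theorem 1] concerns monotone $f$. It states that a threshold algorithm, started from a weak $\rho$-estimate, finds a feasible set $S$ with

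$$f(S)-\mathrm e^{-(1-\varepsilon)}c(S)\ \ge\ \bigl(1-\mathrm e^{-1}-O(\varepsilon)\bigr)\,\mathrm{OPT}.\tag{1}$$

The algorithm uses $O(k)$ memory, $O(\log(1/(\varepsilon\rho))/\varepsilon)$ passes, and $O(n)$ queries per pass.

Their proof has two parts. For $|S|=k$, it unrolls a recurrence in which each selected element contributes a differently weighted cost, and then estimates the weights. For $|S|<k$, a second lemma takes a convex combination of two further bounds.

We use the equivalence

$$f(S)-\gamma c(S)\ge(1-\gamma)\,\mathrm{OPT}\quad\Longleftrightarrow\quad g(S)\ge(1-\gamma)\bigl(\mathrm{OPT}-c(S)\bigr).$$

The right-hand statement is the classical greedy bound for the *fixed* target $\mathrm{OPT}-c(S)$. When progress is measured against this target, the costs disappear from the recurrence, and the case $|S|<k$ takes one sentence.

The printed theorem needs a correction: a weak estimate does not ensure (1) for the algorithm of Ref. [1], as a three-element example in Section 4.1 shows. Either the hypothesis or the algorithm must therefore change, and we treat both options. Our results are as follows.

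- For monotone $f$, the algorithm of Ref. [1] satisfies (1), with its stated resources, when given a multiplicative $\rho$-estimate. This is the case that the original argument covers, and Lemma 1 replaces both of its parts.
- For monotone $f$, a variant satisfies (1) on every instance, with no estimate, in $O(k)$ memory and $\lceil6/\varepsilon\rceil+1$ passes. Thus the full guarantee holds with fewer passes and no assumed approximation algorithm. The only extra ingredient is a doubling pass (Lemma 2).
- For nonmonotone $f$ and a weak $\rho$-estimate, a variant of their second algorithm attains the bound of [1, Theorem 2] in $O(k)$ memory and $\lceil2/\varepsilon\rceil$ passes. One lemma replaces their four.

Section 2 credits earlier work, and Section 3 fixes the model. Sections 4 and 5 treat monotone and nonmonotone revenues, respectively. Section 6 concludes.

## 2 Related Work

### 2.1 Centralized algorithms

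The argument that each greedy step closes a fixed fraction of the remaining gap is due to Nemhauser et al. [2], and we retain it. Lowering the target to absorb a failure of monotonicity is in the spirit of the analysis of approximately monotone functions by Krause et al. [3]. Descending thresholds come from Badanidiyuru and Vondrák [4].

For monotone $f$, Harshaw et al. [5] obtain $g(S)\ge(1-1/\mathrm e)f(O)-c(O)$ offline, using an objective that changes at each step. Chen and Kuhnle [6] analyze greedy with pruning for possibly negative objectives in terms of curvature. Section 5 uses the scaled objective $f-2c$ of Nikolakaki et al. [7] and two competing disjoint sets, as in the TwinGreedy algorithm of Han et al. [8].

### 2.2 Streaming algorithms

For monotone $f$ without costs, ratio $1-1/\mathrm e-\varepsilon$ is attainable in $O(1/\varepsilon)$ passes [9–11]. Closest to our Algorithm 1 is the method of Kuhnle [11]. It estimates the optimum in one pass, with a threshold proportional to the value already collected, and then runs descending thresholds. We borrow this plan. His estimator stores $O(k\log k)$ elements, whereas ours restarts whenever the value doubles and stores at most $2k$. Swapping also gives a constant ratio in $O(k)$ memory when there are no costs [12].

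With costs and monotone $f$, single-pass algorithms appear in Refs. [7, 13]. The nonmonotone algorithm of Ref. [1], and hence ours, adapts the multipass algorithm of Ref. [14]. The proofs below do not invoke any of these results.

## 3 Preliminary

**(1) Element stream model**

Each pass presents the ground set $V$ in an arbitrary order. The function $f$ is accessed through a value oracle, and each element arrives with its cost. Memory is measured in stored elements and numbers.

**(2) Submodular function**

For a set function $u$, write $u(v|X)=u(X+v)-u(X)$, which is zero for $v\in X$. Submodularity means that $u(v|X)\le u(v|Y)$ whenever $Y\subseteq X$ and $v\notin X$. Equivalently, $u(X)+u(Y)\ge u(X\cup Y)+u(X\cap Y)$ for all $X,Y$. Subtracting a modular function preserves this property. Since $f\ge0$, we also have $f(X\cup Y)\le f(X)+f(Y)$.

**(3) $k$-CCRSM problem**

Note that $\mathrm{OPT}\ge g(\varnothing)\ge0$. We use one standard consequence of rejecting elements. Let $f$ be monotone and $\tau\ge0$. Suppose that each $v\notin X$ satisfies $g(v|Y)\le\tau$ for some $Y\subseteq X$, which may depend on $v$. Then

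$$\mathrm{OPT}\le f(O\cup X)-c(O\setminus X)\le f(X)+\sum_{o\in O\setminus X}g(o|X)\le f(X)+k\tau.\tag{2}$$

## 4 $k$-CCRSM in a Monotonic Setting

Throughout this section, $f$ is monotone, $\varepsilon\in(0,1)$, and

$$\gamma=\mathrm e^{-(1-\varepsilon)},\qquad h=f-\gamma c.$$

### 4.1 Description of Algorithm 1

The procedure $\mathrm{Sweep}(\tau_1,\dots,\tau_p)$ starts from $S=\varnothing$ and makes $p$ passes. In pass $j$, it adds an arriving element $v\notin S$ whenever $|S|<k$ and $g(v|S)\ge\tau_j$. It then returns $S$.

For $\Gamma>0$, the algorithm of Ref. [1] is Sweep with

$$\tau_j=(1-\varepsilon)^j\,\frac{\Gamma}{\rho k},\tag{3}$$

where $p$ is the first index with $\tau_p<(1-\varepsilon)\varepsilon\Gamma/k$.

**Why a weak estimate is insufficient.** Let $k=1$, let $f$ be modular, and let three elements arrive with (revenue, cost) pairs

$$(1/\rho,\,0),\qquad(1,\,0),\qquad(M,\,\rho M).$$

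For large $M$, the third element is optimal, so $\mathrm{OPT}=(1-\rho)M$ and $\rho f(O)-c(O)=0$. Hence $\Gamma=1$, the value of the second element, is a weak $\rho$-estimate. Schedule (3) selects the first element, and $h(S)/\mathrm{OPT}\to0$ as $M\to\infty$. The gap in [1, Lemma 1] is that a threshold below $(1-\varepsilon)\mathrm{OPT}/k$ is assumed to have been preceded by another pass.

Algorithm 1 finds its own starting threshold and lowers it in equal steps.

---

**Algorithm 1** Monotone $k$-CCRSM without an estimate

1. Set $T\leftarrow\varnothing$ and $B\leftarrow\varnothing$. In one pass, for each arriving $v$:
   - if $g(v|B)>2f(T)/k$, set $B\leftarrow B+v$;
   - then, if $f(B)>2f(T)$, *close* the block $B$ by setting $T\leftarrow B$ and $B\leftarrow\varnothing$.
2. Set $p=\lceil6/\varepsilon\rceil$, $\delta=\varepsilon f(T)/k$, and $\tau_j=(p-j)\delta$. Compute $R=\mathrm{Sweep}(\tau_1,\dots,\tau_p)$.
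3. Return a set $S\in\{R,T\}$ maximizing $h$.

---

### 4.2 Theoretical performance guarantees

The first lemma covers both schedules.

**Lemma 1** Let $p\ge1$, and let $\delta,\tau_0,\dots,\tau_p\ge0$ satisfy

$$k\tau_0\ge\mathrm{OPT},\qquad \tau_j\ge(1-\varepsilon)(\tau_{j-1}-\delta)\quad(1\le j\le p),\qquad\tau_p\le\delta.$$

Then $S=\mathrm{Sweep}(\tau_1,\dots,\tau_p)$ satisfies $h(S)\ge(1-\gamma)(\mathrm{OPT}-k\delta)$.

**Proof** Put $L=\mathrm{OPT}-k\delta-c(S)$, so that the claim reads $g(S)\ge(1-\gamma)L$. Since $g(S)\ge0$, we may assume $L>g(S)$. Then $|S|=k$, because otherwise (2), applied after the last pass, would give $L\le g(S)$.

Suppose $v$ is added to the current set $X$ in pass $j$. Then $\mathrm{OPT}\le f(X)+k\tau_{j-1}$. This follows from the hypothesis if $j=1$, and otherwise from (2), since pass $j-1$ rejected every element outside $X$. As $c(X)\le c(S)$,

$$g(v|X)\ \ge\ (1-\varepsilon)(\tau_{j-1}-\delta)\ \ge\ \frac{1-\varepsilon}{k}\bigl(L-g(X)\bigr).$$

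Each of the $k$ insertions therefore closes at least a $(1-\varepsilon)/k$ fraction of the gap to $L$. The initial gap is at most $L$, so

$$L-g(S)\le\Bigl(1-\frac{1-\varepsilon}{k}\Bigr)^{k}L\le\gamma L.\qquad\blacksquare$$

The second lemma is needed only to dispense with the estimate.

**Lemma 2** After Step 1, we have $|T|\le k$, $g(T)\ge0$, and $\mathrm{OPT}\le6f(T)$. Moreover, $|B|\le k$ throughout.

**Proof** Every insertion raises $g(B)$ by more than $2f(T)/k$. Hence $g(B)\ge0$, and since $f\ge g$, a block is closed no later than its $k$-th insertion.

Let $X$ be the union of all blocks, and let $T$ have its final value. The revenues of successive closed blocks at least double, so they sum to at most $2f(T)$. The unclosed block has revenue at most $2f(T)$. Thus $f(X)\le4f(T)$. Every element outside $X$ was rejected against a subset of $X$ at a threshold of at most $2f(T)/k$, so (2) gives $\mathrm{OPT}\le6f(T)$. ∎

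**Theorem 1** Let $f$ be non-negative, monotone, and submodular, let $c$ be non-negative and modular, and let $\varepsilon\in(0,1)$. Each of the following deterministic algorithms returns a set $S$ with $|S|\le k$ and

$$f(S)-\mathrm e^{-(1-\varepsilon)}c(S)\ \ge\ (1-\varepsilon)\bigl(1-\mathrm e^{-(1-\varepsilon)}\bigr)\mathrm{OPT}\ \ge\ (1-\mathrm e^{-1}-2\varepsilon)\,\mathrm{OPT}.$$

(a) The algorithm of Ref. [1], given a multiplicative $\rho$-estimate. It makes $O(\log(1/(\varepsilon\rho))/\varepsilon)$ passes.

(b) Algorithm 1, with no further assumption. It makes $\lceil6/\varepsilon\rceil+1$ passes.

Both use $O(k)$ memory and $O(n)$ queries per pass.

**Proof** For (a), apply Lemma 1 to schedule (3) with $\delta=\varepsilon\Gamma/k\le\varepsilon\,\mathrm{OPT}/k$.

For (b), Lemma 2 gives $k\tau_0\ge6f(T)\ge\mathrm{OPT}$ and $h(T)\ge(1-\gamma)f(T)$. By Lemma 1, $h(R)\ge(1-\gamma)(\mathrm{OPT}-\varepsilon f(T))$. Therefore

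$$(1+\varepsilon)h(S)\ \ge\ h(R)+\varepsilon h(T)\ \ge\ (1-\gamma)\,\mathrm{OPT},$$

and $1/(1+\varepsilon)\ge1-\varepsilon$. The last inequality of the theorem follows from $\gamma\le\mathrm e^{-1}+\varepsilon$.

*Memory and query complexities.* Each algorithm holds at most two sets of size at most $k$ and makes $O(1)$ queries per arrival. Schedule (3) ends once $(1-\varepsilon)^{p-1}<\varepsilon\rho$, which gives the pass bound in (a). ∎

## 5 $k$-CCRSM in a Nonmonotonic Setting

We now drop monotonicity and put $w=f-2c$, so that $f+w=2g$. Here a weak estimate suffices.

### 5.1 Description of Algorithm 2

Two disjoint sets compete for each element. We modify the second algorithm of Ref. [1] by using equally spaced thresholds starting at $\Gamma/k$, and cost weight $2$ in place of $2-\varepsilon$. Call a set *open* while it has fewer than $k$ elements.

---

**Algorithm 2** Nonmonotone $k$-CCRSM with a weak estimate $\Gamma$

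1. If $\Gamma\le0$, return $\varnothing$. Otherwise set $p=\lceil2/\varepsilon\rceil$, $\delta=\Gamma/(pk)$, and $A,B\leftarrow\varnothing$.
2. For $\tau=p\delta,(p-1)\delta,\dots,\delta$, make one pass. For each arriving $v\notin A\cup B$, choose an open $X\in\{A,B\}$ maximizing $w(v|X)$, if there is one. Add $v$ to $X$ if $w(v|X)\ge\tau$.
3. Return a set $S\in\{A,B\}$ maximizing $g$.

---

### 5.2 Theoretical performance guarantees

We bound the two marginal values of each element together.

**Lemma 3** If $\Gamma>0$ and both sets are open after the first pass, then the final sets satisfy

$$f(O)-4c(O)\le2g(A)+2g(B)+2k\delta.$$

**Proof** For $X\in\{A,B\}$, let $t_X$ be the threshold at which $X$ became full, with $t_X=0$ if it never did. In either case, there was a pass with threshold $t_X+\delta$, and $X$ was open at its end.

Write the $w$-gain of $v\in X$ at its insertion as $t_X+s(v)$, where $s(v)\ge0$. Put $s(v)=0$ outside $A\cup B$. Since $|X|t_X=kt_X$,

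$$w(X)\ge kt_X+\sum_{v\in X}s(v).\tag{4}$$

Let $v\notin X$, and let $Y$ be the other set. If $v$ was still unselected after the pass with threshold $t_X+\delta$, then $w(v|X)\le t_X+\delta$. Otherwise $v$ joined $Y$ while $X$ was open, so $w(v|X)\le t_Y+s(v)$. Both bounds use submodularity.

An element that is never selected obeys the first bound for both sets. A selected element has marginal value zero for its own set. Thus every $v$ satisfies

$$w(v|A)+w(v|B)\le t_A+t_B+2\delta+s(v).\tag{5}$$

Because $A\cap B=\varnothing$ and $f\ge0$, submodularity gives the first two inequalities below. The third follows by summing (5) over $O$ and applying (4):

$$\begin{aligned}
f(O)&\le f(O\cup A)+f(O\cup B)\\
&\le f(A)+f(B)+4c(O)+\sum_{o\in O}\bigl(w(o|A)+w(o|B)\bigr)\\
&\le f(A)+f(B)+4c(O)+w(A)+w(B)+2k\delta.
\end{aligned}$$

Now use $f+w=2g$. ∎

**Theorem 2** Let $f$ be non-negative and submodular, let $c$ be non-negative and modular, and let $\varepsilon\in(0,1/2)$. Given a weak $\rho$-estimate, Algorithm 2 uses at most $\lceil2/\varepsilon\rceil$ passes, $O(n/\varepsilon)$ queries, and $O(k)$ memory. It returns a set $S$ with $|S|\le k$, $g(S)\ge0$, and

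$$f(S)-c(S)\ge\min\Bigl\{\frac{1-\varepsilon}{4},\ \rho\Bigr\}f(O)-c(O).\tag{6}$$

In particular, $S$ satisfies the bound of [1, Theorem 2]:

$$\frac{2-\varepsilon}{1-\varepsilon}\bigl(f(S)-c(S)\bigr)\ge\min\Bigl\{\frac12-\varepsilon,\ 2(1-\varepsilon)\rho\Bigr\}f(O)-2(1-\varepsilon)c(O).\tag{7}$$

**Proof** We always have $g(S)\ge w(S)\ge0$. If $\Gamma\le0$, or if a set fills in the first pass, then $g(S)\ge\Gamma\ge\rho f(O)-c(O)$. Otherwise Lemma 3 applies. Since $2k\delta\le\varepsilon\Gamma\le\varepsilon f(O)$, it gives $4g(S)\ge(1-\varepsilon)f(O)-4c(O)$. This proves (6).

To obtain (7), multiply (6) by $2(1-\varepsilon)$, and use $g(S)\ge0$ together with

$$2(1-\varepsilon)\le\frac{2-\varepsilon}{1-\varepsilon}\qquad\text{and}\qquad\frac{(1-\varepsilon)^2}{2}\ge\frac12-\varepsilon.$$

*Memory and query complexities.* The only stored sets are $A$ and $B$, and each arrival requires $O(1)$ queries. ∎

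## 6 Conclusion

For monotone revenue, the guarantee of Gong et al. is the ordinary greedy bound measured against the target $\mathrm{OPT}-c(S)$. It holds for their algorithm given a multiplicative estimate, and one doubling pass removes the need for any estimate. For nonmonotone revenue and a weak estimate, their bound follows for Algorithm 2 by summing one inequality over the optimal set. In both settings, equally spaced thresholds need only $O(1/\varepsilon)$ passes.
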